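# An Elementary Proof of Square-Root Capacity for the Portfolio Underwriting AMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The portfolio underwriting AMM of Li, Chaliasos and Xu backs claims on $n$ prediction markets with one reserve. Their main guarantee concerns i.i.d. markets with a fixed YES probability and fixed tail levels. A symmetric book then backs notional of order $\sqrt n$ per reserve unit, with an explicit Gaussian constant and a vanishing markup. Their proof rests on the central limit theorem, uniform integrability, and a continuity theorem for CVaR. We prove the full statement without any of the three. Completing a square gives the $\sqrt n$ lower bound and the vanishing markup, for every $n$. The Gaussian constant comes from the first and second derivative tests, applied at the point where two expected-excess curves are farthest apart. The argument also improves the relative error in the capacity formula from $o(1)$ to $O(n^{-1/2})$.

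## 1 Introduction

A fully collateralized seller of a long-shot claim must set aside almost its whole payout. Li, Chaliasos and Xu [1] relax this with puAMM, a market maker that charges the conditional value-at-risk (CVaR) of its liability at one tail level. It holds capital only against the gap between that charge and the CVaR at a stricter level. For one claim on each of $n$ i.i.d. markets, the gap has order $\sqrt n$ while the notional is $n$.

This capacity law is the main quantitative result of [1] (Corollary 2 and the price expansion after it, §5.2). It is proved there by passing to a limit. The standardized payout converges weakly to a Gaussian, the sequence is uniformly integrable, and CVaR is continuous under such convergence. The first and last of these steps carry the analysis, and both are quoted.

CVaR, however, sees a payout $L$ only through the curve $x\mapsto\mathbb E(L-x)_+$. Can the binomial and Gaussian curves be compared directly? They can, once each binomial atom is spread over a unit interval. Where the two curves differ most, their slopes agree and their curvatures are ordered. These two facts already bound the difference.

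**Contributions.** *We obtain the order of growth from two moments.* A two-line bound (Proposition 1) gives $\Omega(\sqrt n)$ capacity and $O(n^{-1/2})$ markup at fixed tail levels. It holds for every $n$ and needs only that no two markets are positively correlated.

*We obtain the exact constant from one extremum.* For i.i.d. markets, two short lemmas (Lemmas 2 and 3) recover the full asymptotics of [1], with explicit error terms. They use one telescoping sum and one-variable calculus. No lemma of [1] and no limit theorem is invoked.

The frontier, ratio-form and robustness theorems of [1] already follow quickly from the definitions. Appendix A proves them for completeness, with no claim of novelty.

## 2 Background and Related Work

*CVaR and stop-loss transforms.* The minimization formula for CVaR is due to Rockafellar and Uryasev [2]. The curve $x\mapsto\mathbb E(L-x)_+$ is the stop-loss transform of actuarial mathematics, and the uniform distance between two such curves is a standard metric [3]. Bounding the curve by the mean and variance goes back to Scarf [4]. Lemma 1 and Proposition 1 are standard facts of this kind, and only their use for puAMM capacity is ours.

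*Stein's method.* The function $v$ in Lemma 2 is the Stein kernel, and measuring non-normality by $v-s^2$ is Stein's idea [5,6]. The closest quantitative result is Goldstein's [7, Corollary 2.1]. It bounds the $L^1$ distance between the standardized binomial and normal distribution functions by $(p^2+(1-p)^2)/\sqrt{np(1-p)}$. This implies our Proposition 2 with a better constant, so that estimate is not new. El Karoui and Jiao [8] apply Stein's method to stop-loss transforms of credit portfolios. These approaches solve Stein's equation, estimate derivatives of the solution, and construct a zero-bias coupling. Our proof needs none of these steps.

*Elementary normal approximation.* The telescoping identity in Lemma 3 is de Moivre's, and Diaconis and Zabell [9] describe its history and its link to Stein's identity. Elementary proofs of normal convergence include Trotter's version of Lindeberg's replacement argument [10] and the binomial argument of Jensen and Rootzén [11]. Proving limit theorems by a comparison principle goes back to the Petrovsky–Kolmogorov method presented by Khinchin [12]. Lemma 2 applies such a principle to stop-loss transforms, so it reaches CVaR without passing through weak convergence. Its ingredients are classical, but we know of no earlier statement of it.

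## 3 Model and Main Theorem

### 3.1 Markets and the AMM

For an integrable random variable $L$ and $\sigma\in(0,1)$, put

$$
\Pi_L(x):=\mathbb E(L-x)_+,\qquad
\operatorname{CVaR}_\sigma(L):=\min_{\eta\in\mathbb R}\Big\{\eta+\frac{\Pi_L(\eta)}{\sigma}\Big\}.\tag{1}
$$

The minimum exists because the objective is continuous and tends to $+\infty$ in both directions. Changing variables in (1) gives $\operatorname{CVaR}_\sigma(aL+b)=a\operatorname{CVaR}_\sigma(L)+b$ for $a\ge0$.

We use the model of [1]. The markets resolve to $X\in\{0,1\}^n$, and a state $q\in\mathbb R^n_{\ge0}$ owes $q\cdot X$. Fix a reserve $K>0$ and tail levels $0<\sigma_1<\sigma_2<1$. The *premium* and the *tail gap* are

$$
C^*(q):=\operatorname{CVaR}_{\sigma_2}(q\cdot X),\qquad
f(q):=\operatorname{CVaR}_{\sigma_1}(q\cdot X)-C^*(q)\ \ge 0 .
$$

The AMM accepts $q$ exactly when $f(q)\le K$. Its *utilization* $U^*(K)$ is the supremum of $\mathbf 1^\top q/K$ over accepted states. Let $U_{\rm sym}$ be the same supremum over accepted states of the form $t\mathbf 1$.

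### 3.2 The Capacity Theorem

Write $S_n:=\sum_iX_i$. The average unit price at any state $t\mathbf 1$ with $t>0$ is $a_n:=\operatorname{CVaR}_{\sigma_2}(S_n)/n$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and set

$$
z_\sigma:=\Phi^{-1}(1-\sigma),\qquad
c:=\frac{\varphi(z_{\sigma_1})}{\sigma_1}-\frac{\varphi(z_{\sigma_2})}{\sigma_2}.
$$

**Theorem 1 (Square-root capacity).** *Let $X_1,\dots,X_n$ be i.i.d. Bernoulli$(p)$ with $0<p<1$.*

*(a) For every $n$ and $K$, with the convention $n/0=\infty$,*

$$
U^*(K)\ \ge\ U_{\rm sym}=\frac{n}{\operatorname{CVaR}_{\sigma_1}(S_n)-\operatorname{CVaR}_{\sigma_2}(S_n)} .
$$

*The denominator is positive whenever $\sigma_2>p$.*

*(b) For every $n$,*

$$
U_{\rm sym}\ge\sqrt{\frac{\sigma_1n}{p(1-p)}},\qquad
0\le a_n-p\le\sqrt{\frac{p(1-p)}{\sigma_2n}} .
$$

*(c) We have $c>0$, and as $n\to\infty$ with $p,\sigma_1,\sigma_2$ fixed,*

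$$
U_{\rm sym}=\frac{\sqrt n}{c\sqrt{p(1-p)}}\big(1+O(n^{-1/2})\big),\qquad
a_n=p+\sqrt{\frac{p(1-p)}{n}}\;\frac{\varphi(z_{\sigma_2})}{\sigma_2}+O(n^{-1}).
$$

The result of [1] consists of (a) and (c) for $\sigma_2>p$, with the error terms $o(1)$ and $o(n^{-1/2})$.

## 4 Capital Efficiency Analysis

### 4.1 The Order of Growth

**Proposition 1 (Two-moment bound).** *If $L$ has mean $\mu$ and variance at most $s^2$, where $s>0$, then*

$$
\mu\le\operatorname{CVaR}_\sigma(L)\le\mu+s/\sqrt\sigma .
$$

*Proof.* The objective in (1) is at least $\eta+\mathbb E(L-\eta)_+\ge\mu$. For $a>0$ we have $(y-a)_+\le y^2/(4a)$, so at $\eta=\mu+a$ the objective is at most $\mu+a+s^2/(4a\sigma)$. Take $a=s/(2\sqrt\sigma)$. ∎

This is all that $\Omega(\sqrt n)$ capacity and vanishing markup require. The next subsection supplies the constant.

### 4.2 The Gaussian Constant

Let $d(A,B):=\sup_x|\Pi_A(x)-\Pi_B(x)|$.

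**Lemma 1 (Transfer).** *For integrable $A$ and $B$,*

$$
|\operatorname{CVaR}_\sigma(A)-\operatorname{CVaR}_\sigma(B)|\le d(A,B)/\sigma .
$$

*Proof.* The two objectives in (1) differ by at most $d(A,B)/\sigma$ at every $\eta$, so their minima do too. ∎

Write $\mathbb E[Y;A]$ for $\mathbb E[Y\mathbf 1_A]$. Let $N$ be a centered Gaussian with standard deviation $s>0$ and density $\gamma(x)=\varphi(x/s)/s$. Since $x\gamma(x)=-s^2\gamma'(x)$,

$$
\mathbb E[N;N>x]=s^2\gamma(x).\tag{2}
$$

For $L=N$, the objective in (1) has the increasing derivative $1-\mathbb P[N>\eta]/\sigma$, which vanishes at $\eta=sz_\sigma$. Hence

$$
\operatorname{CVaR}_\sigma(N)=\frac{\mathbb E[N;N>sz_\sigma]}{\sigma}=\frac{s\,\varphi(z_\sigma)}{\sigma}.\tag{3}
$$

The key step is that a variable which nearly satisfies (2) is close to $N$.

**Lemma 2 (Comparison at an extremum).** *Let $Y$ have mean zero and a right-continuous density $\psi$. Suppose that $\mathbb E[Y;Y>x]=v(x)\psi(x)$ for all $x$, with $v\ge0$. Then*

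$$
d(Y,N)\le\sup_x|v(x)-s^2|\,\gamma(x).
$$

*Proof.* Put $D:=\Pi_Y-\Pi_N$. Then $D'(x)=\mathbb P[N>x]-\mathbb P[Y>x]$, and $D'$ has right derivative $\psi-\gamma$. The function $D$ tends to zero at $+\infty$. It also does so at $-\infty$, because equal means give $D(x)=\mathbb E(x-Y)_+-\mathbb E(x-N)_+$.

Unless $D\equiv0$, the maximum of $|D|$ is therefore attained at a point $x_0$ that is a positive maximum or a negative minimum of $D$. In both cases the first and second derivative tests give

$$
\mathbb P[Y>x_0]=\mathbb P[N>x_0],\qquad D(x_0)\,\big(\psi(x_0)-\gamma(x_0)\big)\le0 .
$$

Now $\Pi_L(x)=\mathbb E[L;L>x]-x\,\mathbb P[L>x]$ for $L=Y$ and $L=N$, and at $x_0$ the probability terms cancel. By (2), at $x_0$,

$$
D=v\psi-s^2\gamma=v\,(\psi-\gamma)+(v-s^2)\gamma .
$$

Multiplying by $D$ gives $D^2\le D\,(v-s^2)\gamma$. So $|D|\le|v-s^2|\gamma$ at $x_0$. ∎

From here on the markets are i.i.d. Bernoulli$(p)$ with $0<p<1$, and $s^2:=np(1-p)$.

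**Lemma 3 (The binomial histogram).** *Let $Y:=S_n-np+\xi$, where $\xi$ is uniform on $[-\frac12,\frac12]$ and independent of $S_n$. Then $Y$ satisfies the hypotheses of Lemma 2 with $|v(x)-s^2|\le|x|+1$.*

*Proof.* For $0\le k\le n$, put $b_k:=\mathbb P[S_n=k]$ and $y_k:=k-np$. The density $\psi$ equals $b_k$ on the cell $[y_k-\frac12,y_k+\frac12)$ and is zero off the cells. Since $Y$ has mean zero, $\mathbb E[Y;Y>x]$ is nonnegative everywhere and zero off the cells. Set $v:=s^2$ off the cells and $v(x):=\mathbb E[Y;Y>x]/b_k\ge0$ on cell $k$.

The identity $j(1-p)b_j=p(n-j+1)b_{j-1}$ gives $y_jb_j=p(n-j+1)b_{j-1}-p(n-j)b_j$. The contribution of the cells above cell $k$ therefore telescopes:

$$
\sum_{j>k}y_jb_j=p(n-k)b_k=(s^2-py_k)\,b_k .
$$

If $x$ lies in cell $k$, the part of that cell above $x$ has some length $\theta\in(0,1]$, mass $\theta b_k$, and midpoint $y_k+(1-\theta)/2$. Adding its contribution and dividing by $b_k$,

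$$
v(x)-s^2=(\theta-p)\,y_k+\tfrac12\theta(1-\theta).
$$

The claim follows from $|\theta-p|\le1$, $|y_k|\le|x|+\frac12$ and $\frac12\theta(1-\theta)\le\frac18$. ∎

**Proposition 2 (Binomial CVaR).** *For all $n\ge1$ and $p,\sigma\in(0,1)$,*

$$
\Big|\operatorname{CVaR}_\sigma(S_n)-np-\frac{s\,\varphi(z_\sigma)}{\sigma}\Big|\le\frac{1+1/s}{\sigma}.
$$

*Proof.* Both $\varphi(t)$ and $|t|\varphi(t)$ are at most $\frac12$, so Lemmas 2 and 3 give

$$
d(Y,N)\le\sup_x(|x|+1)\gamma(x)\le\frac12+\frac1{2s}.
$$

Also $d(S_n-np,Y)\le\frac12$, because $|\xi|\le\frac12$. Thus $d(S_n-np,N)\le1+1/s$. Apply Lemma 1 and (3). ∎

### 4.3 Proof of Theorem 1

Let $G_n:=\operatorname{CVaR}_{\sigma_1}(S_n)-\operatorname{CVaR}_{\sigma_2}(S_n)$. For the two positivity claims, let $\eta_1$ minimize (1) at level $\sigma_1$. Using $\eta_1$ as a trial point at level $\sigma_2$ gives

$$
\operatorname{CVaR}_{\sigma_1}(L)-\operatorname{CVaR}_{\sigma_2}(L)\ge\Big(\frac1{\sigma_1}-\frac1{\sigma_2}\Big)\Pi_L(\eta_1).\tag{4}
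$$

(a) The state $t\mathbf 1$ has notional $tn$ and is accepted exactly when $tG_n\le K$. So $U^*(K)\ge U_{\rm sym}=n/G_n$. Now let $\sigma_2>p$ and $L=S_n$. If $\eta_1<n$, then (4) gives $G_n>0$. Otherwise $\operatorname{CVaR}_{\sigma_1}(S_n)\ge n>np/\sigma_2\ge\operatorname{CVaR}_{\sigma_2}(S_n)$, where the last step takes $\eta=0$ in (1).

(b) Proposition 1 gives $G_n\le s/\sqrt{\sigma_1}$ and $0\le na_n-np\le s/\sqrt{\sigma_2}$.

(c) Applying (4) to $L=N$ and using (3) gives $c>0$. Proposition 2 gives

$$
G_n=cs+O(1),\qquad na_n=np+\frac{s\,\varphi(z_{\sigma_2})}{\sigma_2}+O(1).
$$

Substitute $s=\sqrt{np(1-p)}$ and use $U_{\rm sym}=n/G_n$. ∎

## 5 Discussion

*What is simpler.* The proof in [1] is short on the page because it quotes the central limit theorem and the continuity of CVaR. For the order of growth, Proposition 1 replaces that whole chain. For the constant, §4.2 replaces it with about a page of calculus that quotes nothing and works at a fixed $n$.

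*Dependence and unequal marginals.* Part (b) uses independence only to bound a variance. Suppose the marginals $p_i$ have average $p\in(0,1)$ and $\operatorname{Cov}(X_i,X_j)\le0$ for $i\ne j$. Then $\operatorname{Var}S_n\le\sum_ip_i(1-p_i)\le np(1-p)$, so (b) holds unchanged. Our proof of (c) does use the binomial law.

*Scope of the bounds.* The finite-$n$ constants are loose. At $(n,p,\sigma_1,\sigma_2)=(100,0.02,0.01,0.10)$, part (b) certifies $U_{\rm sym}\ge7.14$, while the exact value reported in [1] is $55.34$. We do not address the question, left open there, of whether asymmetric books let $U^*$ grow faster than $\sqrt n$.

## 6 Conclusion

The square-root capacity of puAMM on i.i.d. markets has an elementary proof. A variance bound gives the $\Omega(\sqrt n)$ guarantee and the vanishing markup. Comparing two stop-loss transforms at a single extremum gives the exact Gaussian constants for the symmetric book.

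## A Proofs of the Structural Theorems

This appendix proves Theorems 1–3 of [1] for an arbitrary law of $X$. The arguments are essentially those of [1], and §4 does not use them.

### A.1 The Feasibility Frontier

The two protections of [1] require a premium $C(q)$ at an accepted state to satisfy $\operatorname{CVaR}_{\sigma_2}(q\cdot X)\le C(q)$ and $\operatorname{CVaR}_{\sigma_1}(q\cdot X)\le C(q)+K$. By the definitions of $C^*$ and $f$, the pair is equivalent to

$$
C(q)\ge C^*(q)+(f(q)-K)_+ .
$$

The three parts of the frontier theorem can be read off this inequality. Every accepted state has $C(q)\ge C^*(q)$. When $C=C^*$, the largest permitted acceptance set is $\{f\le K\}$. Accepting a state with $f(q)>K$ forces $C(q)-C^*(q)\ge f(q)-K>0$. ∎

### A.2 The Ratio Form

Lemma 1 and the bound $d(q\cdot X,q'\cdot X)\le\|q-q'\|_1$ show that $f$ is continuous. It therefore attains a minimum $m\ge0$ on the simplex $\{u\ge0:\mathbf 1^\top u=1\}$. For $u$ in the simplex, the state $tu$ has notional $t$ and is accepted exactly when $tf(u)\le K$. Hence, for every $K$,

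$$
U^*(K)=\sup_{q\ge0,\ q\ne0}\frac{\mathbf 1^\top q}{f(q)}=\frac1m ,
$$

which is infinite when $m=0$. ∎

### A.3 Robustness in Total Variation

Take two laws of $X$ at total variation distance $\epsilon$, for instance a given law and the product of its marginals. Let $m,m_0$ be their minimal gaps and $U^*,U_0^*$ their utilizations, and put $\alpha:=\epsilon(1/\sigma_1+1/\sigma_2)$.

For $u$ in the simplex, $(u\cdot X-x)_+$ takes values in an interval of length at most one. Its two expectations thus differ by at most $\epsilon$. By Lemma 1 the two values of $f(u)$ differ by at most $\alpha$, so $|m-m_0|\le\alpha$. If $\alpha<m_0$, the ratio form gives

$$
\frac{U_0^*}{1+\alpha/m_0}\le U^*\le\frac{U_0^*}{1-\alpha/m_0}.
$$

If in addition $\alpha\le m_0/2$, then $|U^*/U_0^*-1|\le\alpha/(m_0-\alpha)\le2\alpha/m_0\le4\epsilon/(\sigma_1m_0)$. ∎
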